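# Optimal Base Distributions for the Smoothness of Diffusion Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion path joins a base distribution to the data through the laws of $\sqrt\lambda X+\sqrt{1-\lambda}Z$. Guarantees for diffusion annealed Langevin Monte Carlo (DALMC) depend on the Lipschitz constants of the scores along this path. We determine which base makes these constants smallest when the data score is only known to be $L$-Lipschitz. Among all bases on $\mathbb R^d$ with second moment at most $d$, the optimal worst-case constant over $\lambda\in[\delta,1-\delta]$ has order $L\big(d+\log\frac1{L\delta}\big)$ for $L\ge1$ and small $\delta$. An explicit base with a flat centre and polynomial tails attains this order. Student's $t$ bases attain the sharp constant in front of the logarithm, but each loses a factor of order at least $\sqrt d$ somewhere along the path. We also show that the Student's $t$ path is uniformly smooth if and only if the data score is bounded and Lipschitz.

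## 1 Introduction

Score-based generative models move samples along a path of distributions from a simple base $\nu$ to the data distribution $\pi$. Cordero-Encinar, Akyildiz and Duncan (2025) analyse annealed Langevin dynamics along the laws $\mu_\lambda$ of

$$X_\lambda=\sqrt\lambda\,X+\sqrt{1-\lambda}\,Z,\qquad \lambda\in[0,1],\tag{1}$$

where $X\sim\pi$ and $Z\sim\nu$ are independent. Their algorithm, DALMC, uses only the scores $\nabla\log\mu_\lambda$. The base is therefore a design choice, and they treat Gaussian and Student's $t$ bases.

Their main error bounds involve the Lipschitz constant $L_\lambda$ of $\nabla\log\mu_\lambda$. To control it, they pair each base with a tail condition on the data. For the Gaussian base some such condition is needed, since a Lipschitz score can cease to be Lipschitz after a finite amount of noising (Mooney et al., 2025). For the Student's $t$ base they assume that the data score is bounded. Without this assumption, which excludes even Gaussian data, their bound on $L_\lambda$ has order $d^2/(1-\lambda)$.

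This suggests placing the condition on the base, which the user controls. *If the data score is only known to be Lipschitz, which base makes the path smoothest, and how smooth can the path be?*

**Contributions**

- We prove a dichotomy for arbitrary bases (Theorem 3.2). Either the worst-case value of $L_\lambda$ is at least $L/\lambda$ for every $\lambda$, or Gaussian data have bounded scores along the path. In the second case, at small noise, the worst-case Lipschitz constant equals the square of that score bound up to absolute constants.
- For Student's $t$ bases with tail index $\alpha$, we replace the growth $1/(1-\lambda)$ by $\big(\frac\alpha4+o(1)\big)L\log\frac1{1-\lambda}$, for all data with an $L$-Lipschitz score. Gaussian data attain this constant (Theorem 4.2). The constants $L_\lambda$ stay bounded exactly when the data score is also bounded (Theorem 4.3).
- We solve the minimax problem over all bases (Theorem 4.4). The optimal order is $L\big(d+\log\frac1{L\delta}\big)$, and it is attained by
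$$\nu^\star(z)\propto\Big(1+\big(2|z|^2/d\big)^{(d+4)/2}\Big)^{-1}.$$
No choice of tail index lets a Student's $t$ base match $\nu^\star$ along the whole path in high dimension (Proposition 4.5).

Section 2 sets up the problem. Section 3 treats general bases and Section 4 treats bases with polynomial tails. Section 5 discusses earlier work. The proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B(y,r)$ for a closed ball, $\partial_u$ for the derivative along a unit vector $u$, and $\gamma$ for the standard Gaussian density on $\mathbb R^d$. If $Z\sim\nu$, then $\nu^\sigma$ is the law of $\sigma Z$. For a density $q$, let $\mathsf L(q)$ be the Lipschitz constant of $\nabla\log q$ and let $\mathsf G(q)=\sup_x|\nabla\log q(x)|$. Both are infinite unless $q$ is positive and $C^1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 2 Smoothness of Diffusion Paths

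### 2.1 Diffusion Paths

For the path (1), set $L_\lambda=\mathsf L(\mu_\lambda)$ and $L_{\max}=\sup_{\lambda\in[0,1]}L_\lambda$. DALMC traverses the path with a schedule $(\lambda_t)_{t\in[0,T]}$. The bounds in Theorems 3.4 and 4.3 of Cordero-Encinar et al. (2025) involve $L_{\max}$ and $\int_0^TL_{\lambda_t}^2\,dt$. A schedule only reparametrises the path, so we work with $\lambda$.

### 2.2 Initial Assumptions

**A1.** The data distribution $\pi$ has a finite second moment and $\mathsf L(\pi)\le L$.

**A2.** The base distribution $\nu$ has a density and $\mathbb E|Z|^2\le d$.

Assumption A2 fixes the scale of the base by allowing it the second moment of a standard Gaussian. It imposes no symmetry or regularity.

### 2.3 Worst-Case Smoothness

We study
$$\mathcal L_\lambda(\nu)=\sup\{L_\lambda:\ \pi\text{ satisfies A1}\}.$$
Define $W(\sigma)=\sup_\pi\mathsf L(\pi*\nu^\sigma)$, where the supremum is over data satisfying A1 with $L=1$. For $\lambda\in(0,1)$ we can write $X_\lambda=\sqrt{\lambda/L}\,(\sqrt LX+\sigma Z)$, which gives

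$$\mathcal L_\lambda(\nu)=\frac L\lambda\,W(\sigma),\qquad\sigma^2=\frac{L(1-\lambda)}\lambda.\tag{2}$$

Throughout, $\sigma$ and $\lambda$ are related by (2) unless stated otherwise. Differentiating the base inside the convolution (Lemma A.1) gives

$$W(\sigma)\le\frac{\mathsf L(\nu)+\mathsf G(\nu)^2}{\sigma^2}.\tag{3}$$

This is the known bound of order $1/(1-\lambda)$. It makes no use of the smoothness of the data. The optimal rate will turn out to be

$$R_\lambda=\frac L\lambda\cdot\frac{d+\log(1+\sigma^{-2})}{1+\sigma^2}
=\frac{d+\log\Big(1+\frac{\lambda}{L(1-\lambda)}\Big)}{1-\lambda+\lambda/L}.\tag{4}$$

## 3 General Diffusion Paths

### 3.1 Analysis of the Worst-Case Smoothness

The quantity $W$ involves second derivatives and all smooth data. We compare it with a quantity that involves first derivatives and Gaussian data only:
$$G(\sigma)=\mathsf G(\gamma*\nu^\sigma).$$

**A3.** There is a $\sigma>0$ with $G(\sigma)<\infty$.

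Every base with a bounded score satisfies A3. Gaussian and compactly supported bases do not.

**Lemma 3.1.** *Under A2 and A3, $G(\sigma)<\infty$ for every $\sigma>0$.*

**Theorem 3.2.** *Let $\nu$ satisfy A2 and let $\sigma>0$.*

*(i) If A3 fails, then $W(\sigma)\ge1$. Equivalently, $\mathcal L_\lambda(\nu)\ge L/\lambda$ for all $\lambda\in(0,1)$.*

*(ii) If A3 holds, then*
$$\max\Big\{\frac{G(\sigma)^2}8,\ \frac{G(\sigma)^2}4-1\Big\}\ \le\ W(\sigma)\ \lesssim\ G(\sigma)^2+d.$$

*The lower bounds remain valid if the supremum defining $W$ is restricted to data with second moment at most $3d$.*

The proofs are in Appendices B.1 and B.2. In case (i), no amount of noise improves the worst-case smoothness, and the rescaling in (1) causes a blow-up at the base end of the path.

For the lower bound in (ii), we add a small, distant second mode to a Gaussian. After noising, there is a point at which this mode contributes as much as the tail of the main mode. The score changes quickly there.

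### 3.2 Lower Bounds for Every Base

It remains to see how small $G$ can be.

**Lemma 3.3.** *Under A2 and A3, $G(\sigma)^2\ge d/(1+\sigma^2)$. Moreover, suppose a coordinate $Z_1$ of $Z$ has $m_p=\mathbb E|Z_1|^p<\infty$ for some $p>0$. Then $y=G(\sigma)+4$ satisfies*
$$y^2+p\log y^2\ \ge\ p\log\frac1{\sigma^2}-2\log m_p.$$

**Corollary 3.4.** *Let $\nu$ satisfy A2 and A3.*

*(i) For every $\lambda\in(0,1)$, $\mathcal L_\lambda(\nu)\gtrsim R_\lambda$. For $\sigma\le1$, $W(\sigma)\asymp G(\sigma)^2$.*

*(ii) If $\mathbb E|Z|^p<\infty$, then*
$$\liminf_{\lambda\to1}\frac{\mathcal L_\lambda(\nu)}{L\log\frac1{1-\lambda}}\ge\frac p4.$$

*(iii) If $\mathbb Ee^{\epsilon|Z_1|}<\infty$ for some $\epsilon>0$, then $\mathcal L_\lambda(\nu)\ge\epsilon^2/(8(1-\lambda))$.*

See Appendix B.3 for both proofs. By Theorem 3.2(i) and Corollary 3.4(i), no base satisfying A2 keeps $L_{\max}$ bounded over the class A1. Part (iii) shows that bases with exponential tails cannot improve on the order of (3). We therefore turn to polynomial tails.

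## 4 Heavy-Tailed Diffusion Paths

Fix a tail index $\alpha>2$ and put $n=d+\alpha$. We consider the Student's $t$ base and a radial generalised Cauchy base:
$$t_\alpha(z)\propto(\alpha-2+|z|^2)^{-n/2},\qquad
c_\alpha(z)\propto\frac1{1+(|z|/r_\alpha)^n},\qquad r_\alpha^2=\frac{(\alpha-2)d}\alpha.$$
Both satisfy A2 and have bounded Lipschitz scores (Lemma A.2). Their tails have the same order. The difference is that $t_\alpha$ is sharply peaked at the origin in high dimension, whereas $c_\alpha$ is constant on $B(0,r_\alpha)$ up to a factor of two. The base $\nu^\star$ of the introduction is $c_4$.

### 4.1 Analysis of the Heavy-Tailed Diffusion Path

Given a noisy observation $x$, the clean sample is either close to $x$ or far from it. In the first case its score is close to the data score at $x$. In the second case the noise density is nearly flat, and integration by parts shows that the score is small. The next lemma makes this precise.

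**Lemma 4.1.** *Let $\nu\in\{t_\alpha,c_\alpha\}$, let $\sigma>0$, and let $q$ be a density with $\mathsf L(q)\le K$. Fix $x$ and set*
$$\phi(z)=\log q(x-z),\qquad\rho\propto e^\phi\nu^\sigma,\qquad r=\sqrt{n/K}.$$
*Then, for every unit vector $u$,*
$$\big\|\partial_u\phi-\partial_u\phi(0)\,\mathbf 1_{B(0,2r)}\big\|_{L^2(\rho)}\le4\sqrt{nK}.$$

The Hessian of $\log(q*\nu^\sigma)$ is thus governed by the variance of a single Bernoulli variable. This yields both results of this subsection.

**Theorem 4.2.** *Let $\nu\in\{t_\alpha,c_\alpha\}$.*

*(i) There is a constant $C_\alpha$, depending only on $\alpha$, such that for $L/(1+L)\le\lambda<1$,*
$$\mathcal L_\lambda(\nu)\le\frac L\lambda\left(\frac12\sqrt{\alpha\log\frac\lambda{L(1-\lambda)}}+C_\alpha\sqrt d\right)^2.$$

*(ii) For Gaussian data $\pi=\mathcal N(0,I/L)$, as $\lambda\to1$ with $d,\alpha,L$ fixed,*
$$L_\lambda\sim\mathcal L_\lambda(\nu)\sim\frac\alpha4\,L\log\frac1{1-\lambda}.$$

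**Theorem 4.3.** *Let $\tau\in\{t_\alpha,c_\alpha\}$.*

*(i) If the base is $\tau$, then $L_{\max}<\infty$ if and only if the data score is bounded and Lipschitz. Moreover,*
$$\mathsf G(\pi)^2\le100\,(d+\alpha)\,L_{\max}.$$

*(ii) If the data distribution is $\tau$ and $\lambda_1\in(0,1)$, then $\sup_{\lambda\le\lambda_1}L_\lambda<\infty$ if and only if the base score is bounded and Lipschitz.*

The proofs are in Appendices C.1–C.3. Sufficiency in Theorem 4.3(i), for $t_\alpha$, is Lemma 4.1 of Cordero-Encinar et al. (2025). The converse shows that their Assumption A8 is exactly the condition for a finite $L_{\max}$.

Part (ii) applies to the Gaussian path with Student's $t$ data. Each $L_\lambda$ is then finite by their Lemma 3.2, but $L_{\max}=\infty$ when the path starts at $\lambda=0$.

### 4.2 The Optimal Base Distribution

We can now state the main result.

**Theorem 4.4.** *Let $d\ge1$ and $\nu^\star=c_4$.*

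*(i) For every $L>0$ and $\lambda\in(0,1)$,*
$$\mathcal L_\lambda(\nu^\star)\ \asymp\ \inf_{\nu\text{ satisfying A2, A3}}\mathcal L_\lambda(\nu)\ \asymp\ R_\lambda.$$

*(ii) For $L\ge1$ and $0<\delta\le\min\{1/d,\,1/(2L)\}$,*
$$\inf_{\nu\text{ satisfying A2}}\ \sup_{\lambda\in[\delta,1-\delta]}\mathcal L_\lambda(\nu)\ \asymp\ L\Big(d+\log\frac1{L\delta}\Big),$$
*and $\nu^\star$ attains this order. The same holds with $[0,1-\delta]$ in place of $[\delta,1-\delta]$.*

*(iii) Let $p\ge2$. Over all bases that satisfy A2 and A3 and have a finite $p$-th moment,*
$$\inf_\nu\ \limsup_{\lambda\to1}\frac{\mathcal L_\lambda(\nu)}{L\log\frac1{1-\lambda}}=\frac p4.$$

The base $\nu^\star$ does not depend on $L$, $\lambda$ or $\delta$. For Student's $t$ bases, the two ends of the path call for different tail indices.

**Proposition 4.5.** *For every $\alpha>2$,*
$$\liminf_{\lambda\to0}\frac{\mathcal L_\lambda(t_\alpha)}{R_\lambda}\ge\frac d{32\alpha},\qquad
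\lim_{\lambda\to1}\frac{\mathcal L_\lambda(t_\alpha)}{R_\lambda}=\frac\alpha4.$$
*In particular, $\sup_\lambda\mathcal L_\lambda(t_\alpha)/R_\lambda\ge\sqrt{d/128}$.*

A logarithmic singularity is square integrable. The integrated smoothness is therefore finite without early stopping.

**Corollary 4.6.** *Assume A1 with $L\ge1$. With base $\nu^\star$ and schedule $\lambda_t=\sin^2\frac{\pi t}{2T}$,*
$$\frac1T\int_0^TL_{\lambda_t}^2\,dt\lesssim d^2L^{3/2}.$$

These three results are proved in Appendix C.4.

## 5 Related Work

**Smoothness under Gaussian noise.** Lipschitz scores along the path are a common hypothesis in the analysis of diffusion models (S. Chen et al., 2023). Smoothness of the data propagates for a short time (H. Chen et al., 2023) and may then be lost (Mooney et al., 2025). Sufficient conditions for all times are given by Brigati and Pedrotti (2024) and Stéphanovitch (2025, 2026). He et al. (2025) show that smoothness of the whole path has strong consequences for sampling.

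Our lower bounds borrow two devices from this literature. Evaluating the Hessian where two components have equal weight appears in Brigati and Pedrotti (2024, Proposition 4.1). Joining Gaussian modes into a log-smooth density appears in He and Zhang (2025). Here these devices are applied to an arbitrary noise distribution and matched by an upper bound.

**General base distributions.** The closest work is Cordero-Encinar et al. (2025), which contains (3) for Student's $t$ bases. Cattiaux, Cordero-Encinar and Guillin (2025) study annealed Langevin dynamics for general bases through Poincaré inequalities for the conditional law of the data. These works give sufficient conditions on the pair of distributions. We know of no earlier lower bound that holds for all bases, and of no logarithmic upper bound under A1 alone.

**Heavy tails.** Pandey et al. (2024) proposed Student's $t$ noise for modelling heavy-tailed data. Cherkaoui et al. (2026) study a trade-off between initialisation and training errors under heavy-tailed noise. The benefit found here is of a different kind and does not require the data to be heavy-tailed. The picture behind Lemma 4.1 is familiar from the Bayesian analysis of outliers (Dawid, 1973; O'Hagan, 1979). One-dimensional generalised Cauchy densities go back to Rider (1957).

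## 6 Conclusions

We determined how smooth a diffusion path can be made by the choice of its base when the data score is only assumed Lipschitz. In the worst case, every base pays a factor $d$ and a term logarithmic in the distance to the endpoints. A base with a flat centre and polynomial tails pays no more than this.

These results concern global Lipschitz constants. They are not lower bounds on the running time of DALMC, which may depend only on the regularity of the scores at typical points. The effect of the base $\nu^\star$ on the cost of learning the scores remains open.

## A Background

The following identities are standard.

**Lemma A.1.** *Let $q,\eta$ be densities with $\mathsf L(q)\le K<\infty$. Then $q\,(1+|\nabla\log q|^2)$ is bounded and $\mu=q*\eta$ is $C^2$. For fixed $x$, with $\phi(z)=\log q(x-z)$ and $\rho\propto e^\phi\eta$,*

$$\nabla\log\mu(x)=-\mathbb E_\rho\nabla\phi,\qquad
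\partial_u^2\log\mu(x)=\mathbb E_\rho\,\partial_u^2\phi+\operatorname{Var}_\rho(\partial_u\phi).\tag{5}$$

*In particular, $\partial_u^2\log\mu\ge-K$, $\mathsf G(\mu)\le\mathsf G(q)$ and $\mathsf L(\mu)\le\mathsf L(q)+\mathsf G(q)^2$.*

*Proof.* With $g=\nabla\log q(y)$, we have $q(y+h)\ge q(y)e^{g\cdot h-K|h|^2/2}$. Integrating over $h$ gives $q(y)e^{|g|^2/(2K)}\le(K/2\pi)^{d/2}$. Hence $q$, $\nabla q$ and the weak Hessian $\nabla^2q$ are bounded. Their convolutions with $\eta$ are continuous and are the derivatives of $\mu$. This gives (5), and the remaining claims follow. ∎

**Lemma A.2.** *Let $\nu\in\{t_\alpha,c_\alpha\}$. Then $\nu$ satisfies A2, is radially non-increasing, and has a bounded Lipschitz score. There is a $\beta>0$, depending only on $\alpha$, such that*

$$|\nabla\log\nu(z)|\le\frac n{|z|}\quad(z\ne0),\qquad
\nu(z)\ge e^{-\beta n}\Big(\frac{\sqrt n}{|z|}\Big)^n\quad(|z|\ge\sqrt n).\tag{6}$$

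*Moreover, $\mathsf G(t_\alpha)^2=n^2/(4(\alpha-2))$ and $\mathsf L(c_4)+\mathsf G(c_4)^2\le100d$.*

*Proof.* The first bound in (6) makes $|z|^n\nu(z)$ non-decreasing in $|z|$. It therefore suffices to check the second bound at $|z|=\sqrt n$.

The density $t_\alpha$ has identity covariance and score $-nz/(\alpha-2+|z|^2)$. This gives the claims about its score. Its normalising factor is $\Gamma(n/2)(\alpha-2)^{\alpha/2}/(\Gamma(\alpha/2)\pi^{d/2})$, and $\alpha-2+n\le2n$. Stirling's formula then gives the lower bound at $|z|=\sqrt n$.

For $c_\alpha$, use $\int_0^\infty s^{k-1}(1+s^n)^{-1}ds=\pi/(n\sin(\pi k/n))$ for $0<k<n$. Since $\sin x/x$ decreases on $(0,\pi)$,
$$\mathbb E|Z|^2=r_\alpha^2\,\frac{\sin(\pi\alpha/n)}{\sin(\pi(\alpha-2)/n)}\le\frac{\alpha\,r_\alpha^2}{\alpha-2}=d.$$
Let $U(s)=\log(1+(s/r_\alpha)^n)$ and $\theta=1-e^{-U}$, so that $\theta\le\min\{1,(s/r_\alpha)^n\}$. Then
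$$U'=\frac{n\theta}s,\qquad U''=\frac{n\theta\,(n(1-\theta)-1)}{s^2}.$$
Thus $U'\le n/\max\{s,r_\alpha\}$. The Hessian eigenvalues $U''$ and $U'/s$ are at most $n^2/r_\alpha^2$ in absolute value. For $\alpha=4$ we have $2n^2/r_\alpha^2=4(d+4)^2/d\le100d$.

Finally,
$$\int e^{-U(|z|)}dz\le\frac n\alpha\operatorname{vol}B(0,r_\alpha)\le\frac n\alpha\,(2\pi e)^{d/2},$$
and $n/r_\alpha^2$ is bounded in terms of $\alpha$. These give the lower bound at $|z|=\sqrt n$. ∎

## B Proofs of Section 3

In this appendix $\sigma$ is fixed, $G=G(\sigma)$, $W=W(\sigma)$ and
$$F(y)=\int e^{-|z-y|^2/2}\,\nu^\sigma(dz).$$
Thus $G=\sup|\nabla\log F|$.

### B.1 Proof of Lemma 3.1

Suppose $G<\infty$ and put $r^2=8(G^2+d)$. For $N\sim\gamma$, the inequality $G|N|\le G^2+|N|^2/4$ gives
$$\int e^{-|z-y|^2/4}\,\nu^\sigma(dz)=2^{d/2}\,\mathbb EF(y+N)\le2^{d/2}F(y)\,\mathbb Ee^{G|N|}\le e^{G^2+d}F(y).$$
The region $|z-y|>r$ therefore contributes at most $e^{-r^2/4+G^2+d}F(y)\le F(y)/2$ to $F(y)$. Hence

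$$\tfrac12F(y)\le\nu^\sigma(B(y,r))\le e^{r^2/2}F(y).\tag{7}$$

It follows that, for some $C$ and all $y,y'$,
$$\nu^\sigma(B(y',r))\le e^{C(1+|y-y'|)}\,\nu^\sigma(B(y,r)).$$
By dilation, the same holds for any other $\sigma'$, with constants $r'$ and $C'$. Cover $\mathbb R^d$ by balls of radius $r'$ centred on a lattice through $y$. Summing over them gives
$$\int|z-y|\,e^{-|z-y|^2/2}\,\nu^{\sigma'}(dz)\le C''\nu^{\sigma'}(B(y,r'))\le C''e^{r'^2/2}\int e^{-|z-y|^2/2}\,\nu^{\sigma'}(dz),$$
with $C''$ independent of $y$. So $G(\sigma')<\infty$. ∎

### B.2 Proof of Theorem 3.2

**Part (i).** Suppose $G=\infty$ and $W<1$. Choose $x$ with $\nabla\log F(x)=-gu$, where $|u|=1$ and $g>4$.

First take Gaussian data $X\sim\gamma$, condition on $X+\sigma Z=x$, and let $S=u\cdot X$. By (5), $S$ has conditional mean $g$ and conditional variance at most $1+W<2$. Chebyshev's inequality gives

$$\mathbb P(S\le3g/4\mid x)\le32/g^2.\tag{8}$$

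For $b\ge1$, define $k_b$ by $k_b(0)=0$ and
$$k_b'(s)=\min\{s,\max\{2b-s,1\}\}.$$
In coordinates $su+v$ with $v\perp u$, let $\pi_b\propto e^{-k_b(s)-|v|^2/2}$. Then $\mathsf L(\pi_b)\le1$. We have $k_b(s)=s^2/2$ for $s\le1$, and $s-1/2\le k_b(s)\le s^2/2$ for $s\ge1$. So the second moment of $\pi_b$ is at most $d+5e^{-1/2}/\sqrt{2\pi}\le3d$.

The ratio $\pi_b/\gamma$ is a non-decreasing function of $s$. Hence (8) also holds when the data distribution is $\pi_b$.

Consider the conditional mean of $k_b'(S)$ under $\pi_b$. The functions $e^{-k_b}(1+|k_b'|)$ are uniformly bounded. By dominated convergence, this mean is continuous in $b$ and tends to $g$ as $b\to\infty$. It is at most $1$ when $b=1$. Choose $b$ so that it equals $g/2$.

By (5), the conditional variance of $k_b'(S)$ is less than $2$. Combining Chebyshev's inequality with (8), we get
$$1<g/4<k_b'(S)<3g/4<S$$
with conditional probability at least $1-64/g^2$. On this event $k_b''(S)=-1$. Therefore
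$$W\ge\partial_u^2\log(\pi_b*\nu^\sigma)(x)\ge-\mathbb E[k_b''(S)\mid x]\ge1-128/g^2.$$
Letting $g\to\infty$ contradicts $W<1$.

**Upper bound in (ii).** Let $\mathsf L(\pi)\le1$, and take $\phi,\rho$ from Lemma A.1 with $q=\pi$ and $\eta=\nu^\sigma$. Let $r^2=8(G^2+d)$. By (7), whenever $|y-y'|\le3r$,
$$\nu^\sigma(B(y,r))\le2e^{r^2/2+3rG}\,\nu^\sigma(B(y',r))\le e^{2r^2}\nu^\sigma(B(y',r)).$$
Suppose $|\nabla\phi(y)|\ge s>0$, and put $y'=y+3r\nabla\phi(y)/|\nabla\phi(y)|$. For $z\in B(y,r)$ and $z'\in B(y',r)$, Taylor expansion at $y$ gives $\phi(z')-\phi(z)\ge sr-\frac{17}2r^2$. Consequently,
$$\rho(B(y,r))\le e^{21r^2/2-sr}\,\rho(B(y,4r)).$$
Integrate this over $\{y:|\nabla\phi(y)|\ge s\}$. That set contains $B(z,r)$ whenever $|\nabla\phi(z)|\ge s+r$. By Fubini's theorem,
$$\rho(|\nabla\phi|\ge s+r)\le4^de^{21r^2/2-sr}\le e^{11r^2-sr}.$$
Hence $\|\nabla\phi\|_{L^2(\rho)}\le12r+\sqrt2/r\le13r$. By (5), $W\le1+169r^2\lesssim G^2+d$.

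**Lower bound in (ii).** Write $h=\log F$. Fix $y$ with $\nabla h(y)\ne0$ and put $u=\nabla h(y)/|\nabla h(y)|$.

*Step 1: a distant point.* Since $\int|z|^2F(z)\,dz<\infty$, there is a $y_0\perp u$ for which $\ell(s)=s^2F(y_0+su)$ is integrable. For $j\ge2$, let $s_j$ be the first $s\ge1$ with $\ell(s)=\ell(1)/j$. Then $s_j\to\infty$ and $\ell'(s_j)\le0$. The points $y'=y_0+s_ju$ therefore satisfy

$$|y'|\to\infty,\qquad\partial_uh(y')\le0,\qquad|y'|^2F(y')\to0.\tag{9}$$

All limits below are taken along this sequence.

*Step 2: a balanced mixture.* Let $b=y-y'$, $D=|b|$ and $H=h(y)-h(y')$. Then $|H|\le GD$. Set
$$p_0(x)=e^{-|x|^2/2}+e^He^{-|x-b|^2/2},\qquad P_0=p_0*\nu^\sigma=F+e^HF(\cdot-b).$$
The two terms of $P_0$ are equal at $y$. Hence

$$\partial_u^2\log P_0(y)=\frac{\partial_u^2h(y)+\partial_u^2h(y')}2+\frac{(\partial_uh(y)-\partial_uh(y'))^2}4\ge\frac{|\nabla h(y)|^2}4-\min\{1,W\}.\tag{10}$$

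Here $\partial_u^2h\ge-1$ by Lemma A.1, and $|\partial_u^2h|\le W$ because $\gamma$ is an allowed data distribution.

*Step 3: making the mixture smooth.* Let $a=D/4-H/D$. For large $D$, both $a$ and $D/2-a$ are at least $D/5$. Define
$$k(s)=\begin{cases}-s^2/2,&s\le a,\\ -s^2/2+(s-a)^2,&a\le s\le a+D/2,\\ H-(s-D)^2/2,&s\ge a+D/2.\end{cases}$$
By the choice of $a$, the function $k$ is $C^1$, and $|k''|=1$ almost everywhere. In coordinates $x=sb/D+v$ with $v\perp b$, put $p(x)=e^{k(s)-|v|^2/2}$. Its score is $1$-Lipschitz.

Outside the slab $a\le s\le a+D/2$, the function $p$ equals one of the two terms of $p_0$. The other term is evaluated at distance at least $D/5$ from its centre. Inside the slab, both terms of $p_0$ are evaluated at such a distance. There we also have $|k'|\le D$ and, by convexity, $k\le GD-D^2/50$.

It follows that $p-p_0$ and its first two weak derivatives tend to zero uniformly. Also $\int(1+|x-b|^2)\,|p-p_0|\,dx\to0$.

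*Step 4: conclusion.* By Step 3, $p*\nu^\sigma-P_0$ and its first two derivatives tend to zero at $y$. The value $P_0(y)=2F(y)$ is fixed, and
$$|\partial_uP_0|\le GP_0,\qquad|\partial_u^2P_0|\le(G^2+W)P_0.$$
So (10) holds for $p*\nu^\sigma$ up to $o(1)$. Normalising $p$ and taking the supremum over $y$ gives
$$W\ge G^2/4-\min\{1,W\},$$
which contains both lower bounds.

Finally, $D^2e^{-H}\to0$ by (9). So the second moment of the normalised $p$ about $b$ tends to $d$. Translating the data by $-b$ changes no Lipschitz constant, which proves the last claim of the theorem. ∎

### B.3 Proofs of Lemma 3.3 and Corollary 3.4

*Proof of Lemma 3.3.* Let $Y\sim\gamma*\nu^\sigma$. Integration by parts gives
$$d=-\mathbb E[Y\cdot\nabla\log F(Y)]\le G\sqrt{d(1+\sigma^2)},$$
which is the first claim.

The density $f_1$ of the coordinate $Y_1$ inherits the bound $f_1(s')\ge e^{-G|s-s'|}f_1(s)$. With $\xi=\sigma Z_1$, we have $f_1(s)\propto e^{-s^2/2}J(s)$, where $J(s)=\mathbb Ee^{s\xi-\xi^2/2}$. Taking $s=G$ and $s'=y=G+4$ gives $J(y)\ge e^8J(G)$.

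Let $\kappa=\mathbb P(|\xi|>1/y)$. Splitting the expectation at $|\xi|=1/y$ gives $J(y)\le e+\kappa e^{y^2/2}$ and $J(G)\ge(1-\kappa)/e$. Thus
$$(1-\kappa)e^7\le e+\kappa e^{y^2/2}.$$
If $\kappa<e^{-y^2/2}$, then $\kappa<e^{-8}$ and this inequality fails. So $e^{-y^2/2}\le\kappa\le(y\sigma)^pm_p$ by Markov's inequality. Taking logarithms proves the second claim. ∎

*Proof of Corollary 3.4.* For (i), it suffices by (2) and Theorem 3.2 to show that
$$G^2\gtrsim\frac{d+\log(1+\sigma^{-2})}{1+\sigma^2}.$$
For $\sigma\ge1$ this follows from the first part of Lemma 3.3. For $\sigma\le1$, that part gives $G^2\ge d/2$. Hence $G+4\le7G$, and Theorem 3.2 gives $W\asymp G^2$. By A2 some coordinate has $m_2\le1$. Using $p=2$ and $2\log s\le s$, we obtain $(G+4)^2\ge\log\sigma^{-2}$. This proves (i).

For (ii), Lemma 3.3 gives $\liminf_{\sigma\to0}G^2/\log\sigma^{-2}\ge p$. Now use $W\ge G^2/4-1$ and (2).

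For (iii), note that $\mathbb Ee^{\epsilon|Y_1|/\sigma}<\infty$, while $f_1(s)\ge f_1(0)e^{-G|s|}$. So $G\ge\epsilon/\sigma$. The claim follows from $W\ge G^2/8$ and (2). ∎

## C Proofs of Section 4

### C.1 Proof of Lemma 4.1

Let $\chi(z)=\min\{1,(|z|/r-1)_+\}$ and $A=\|\chi\,\partial_u\phi\|_{L^2(\rho)}$. The first bound in (6) is invariant under dilation, so $|\nabla\log\nu^\sigma|\le n/r$ on the support of $\chi$.

By Lemma A.1, the function $\chi^2(\partial_u\phi)e^\phi\nu^\sigma$ and its weak derivative are integrable. Integration by parts gives
$$A^2=-\mathbb E_\rho\big[\chi^2\partial_u^2\phi+2\chi\,\partial_u\chi\,\partial_u\phi+\chi^2\,\partial_u\phi\,\partial_u\log\nu^\sigma\big]\le K+\frac{n+2}rA.$$
Hence $A\le\sqrt K+(n+2)/r\le3\sqrt{nK}$.

Outside $B(0,2r)$ we have $\chi=1$. Inside it, $|\partial_u\phi-\partial_u\phi(0)|\le2Kr=2\sqrt{nK}$. The squared norm in the lemma is therefore at most $13nK$. ∎

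In the next two proofs we write $g=\nabla\phi(0)$ and $w=\rho(B(0,2r))$. Lemma 4.1 implies

$$\big|\mathbb E_\rho\partial_u\phi-w\,u\cdot g\big|\le4\sqrt{nK},\qquad
\Big|\sqrt{\operatorname{Var}_\rho(\partial_u\phi)}-|u\cdot g|\sqrt{w(1-w)}\Big|\le4\sqrt{nK}.\tag{11}$$

### C.2 Proof of Theorem 4.2

**Part (i).** By (2) we may take $K=1$, $r=\sqrt n$ and $\sigma\le1$. Write $a=|g|$, and recall that $|\phi(z)-\phi(0)-g\cdot z|\le|z|^2/2$. Then
$$\int_{B(0,2r)}e^{\phi-\phi(0)}\,d\nu^\sigma\le e^{2ra+2n}.$$
Suppose $a\ge2r$. For $N\sim\gamma$, we have $|g+N|\le2a$ with probability at least $1/2$. By radial monotonicity and (6),
$$\int e^{\phi-\phi(0)}\,d\nu^\sigma\ge e^{a^2/2}(2\pi)^{d/2}\,\mathbb E\,\nu^\sigma(g+N)\ge\tfrac12\,e^{a^2/2}\sigma^\alpha e^{-\beta n}\Big(\frac r{2a}\Big)^n.$$
Since $n\log(2a/r)\le ra$, dividing the two bounds gives
$$\log w\le\frac\alpha2\log\frac1{\sigma^2}+\Big(\frac{15}2+\beta\Big)n-\frac{(a-3r)^2}2.$$
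Put $a_0=3r+\sqrt{\alpha\log\sigma^{-2}+(15+2\beta)n}$. Then

$$w\le e^{-(a-a_0)^2/2}\qquad\text{for }a\ge a_0.\tag{12}$$

Since $\sqrt{w(1-w)}\le\min\{1/2,\sqrt w\}$ and $se^{-s^2/4}\le1$, we get $a\sqrt{w(1-w)}\le a_0/2+1$ for every $a\ge0$. By (5) and (11),
$$W(\sigma)\le1+\big(a_0/2+1+4\sqrt n\big)^2\le\Big(\tfrac12\sqrt{\alpha\log\sigma^{-2}}+C_\alpha\sqrt d\Big)^2.$$

**Part (ii).** By (2) and part (i), only a lower bound for the data $q=\gamma$ is needed. In this case $g=x$. Let $\kappa=\mathbb P(|\sigma Z|>2r)$. Then $\kappa=O(\sigma^\alpha)$ as $\sigma\to0$, and we assume $\kappa<1/2$.

The weight $w$ is continuous in $x$. At $x=0$ it is at least $1-\kappa$, because $e^\phi$ is then radially decreasing. By (12), it tends to zero as $|x|\to\infty$. Choose $x$ with $w=1/2$.

Comparing the masses inside and outside $B(0,2r)$ gives
$$(1-\kappa)\,e^{-2r|x|-2r^2}\le\kappa\,e^{|x|^2/2}.$$
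Hence $(|x|+2r)^2\ge\alpha\log\sigma^{-2}-O(1)$. With $u=x/|x|$, equations (5) and (11) give, for small $\sigma$,
$$\partial_u^2\log(\gamma*\nu^\sigma)(x)\ge\big(|x|/2-4\sqrt n\big)^2-1\ge\Big(\frac\alpha4-o(1)\Big)\log\frac1{\sigma^2}.\qquad∎$$

### C.3 Proof of Theorem 4.3

Applying Lemma A.1 to either factor of the convolution gives
$$L_\lambda\le\min\Big\{\frac{\mathsf L(\nu)+\mathsf G(\nu)^2}{1-\lambda},\ \frac{\mathsf L(\pi)+\mathsf G(\pi)^2}\lambda\Big\}.$$
This proves sufficiency in both parts.

For necessity, suppose that $\mathsf L(q)\le K$ and that $\mathsf L(q*\tau^\sigma)\le K$ for all $\sigma\in(0,\sigma_1]$. We claim that

$$\mathsf G(q)\le10\sqrt{nK}+2\,\mathsf G(\tau)/\sigma_1.\tag{13}$$

Fix $x$ with $g\ne0$ and let $u=g/|g|$. The vector $g=-\nabla\log q(x)$ does not depend on $\sigma$. For $Z\sim\tau$,
$$w(\sigma)=\frac{\mathbb E[q(x-\sigma Z)\,\mathbf 1_{|\sigma Z|\le2r}]}{\mathbb E\,q(x-\sigma Z)}.$$
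Since $q$ is bounded, positive and continuous, $w$ is continuous on $[0,\sigma_1]$, and $w(0)=1$. There are two cases.

- Suppose $w(\sigma_1)\ge1/2$. At $\sigma_1$, Lemma A.1 gives $|\mathbb E_\rho\partial_u\phi|\le\mathsf G(q*\tau^{\sigma_1})\le\mathsf G(\tau)/\sigma_1$. The first bound in (11) then gives $|g|/2\le\mathsf G(\tau)/\sigma_1+4\sqrt{nK}$.
- Otherwise $w(\sigma)=1/2$ for some $\sigma\in(0,\sigma_1)$. There, (5) gives $\operatorname{Var}_\rho(\partial_u\phi)\le2K$. The second bound in (11) then gives $|g|/2\le\sqrt{2K}+4\sqrt{nK}\le5\sqrt{nK}$.

This proves (13).

For (i), we have $\mathsf L(\pi*\tau^\sigma)=\lambda L_\lambda\le L_{\max}$ with $\sigma^2=(1-\lambda)/\lambda$. Apply (13) with $q=\pi$ and $K=L_{\max}$, and let $\sigma_1\to\infty$.

For (ii), we have $\mathsf L(\nu*\tau^\sigma)=(1-\lambda)L_\lambda$ with $\sigma^2=\lambda/(1-\lambda)$. Apply (13) with $q=\nu$ and $K=\sup_{\lambda\le\lambda_1}L_\lambda$. ∎

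### C.4 Proofs of Theorem 4.4, Proposition 4.5 and Corollary 4.6

*Proof of Theorem 4.4.* The lower bound in (i) is Corollary 3.4(i). For the upper bound take $\nu=\nu^\star$. If $\sigma\ge1$, then (3) and Lemma A.2 give $W(\sigma)\le100d/\sigma^2$. If $\sigma\le1$, then Theorem 4.2(i) with $\alpha=4$ gives $W(\sigma)\lesssim d+\log\sigma^{-2}$. By (2) and (4), $\mathcal L_\lambda(\nu^\star)\lesssim R_\lambda$.

For (ii), note that $R_\lambda$ increases with $\lambda$ when $L\ge1$. For the stated range of $\delta$,
$$R_{1-\delta}\asymp L\Big(d+\log\frac1{L\delta}\Big).$$
The upper bound follows from (i) and from $\mathcal L_0(\nu^\star)=\mathsf L(\nu^\star)\le100d$. If $\nu$ satisfies A3, the lower bound follows from (i) at $\lambda=1-\delta$. If it does not, Theorem 3.2(i) gives
$$\mathcal L_\delta(\nu)\ge\frac L\delta\ge\frac L2\Big(d+\log\frac1{L\delta}\Big).$$

For (iii), the lower bound is Corollary 3.4(ii). The upper bound follows from Theorem 4.2 on letting $\alpha$ decrease to $p$. ∎

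*Proof of Proposition 4.5.* By scaling, $\sigma G(\sigma)=\mathsf G(t_\alpha*\gamma^{1/\sigma})$. As $\sigma\to\infty$, the density $t_\alpha*\gamma^{1/\sigma}$ converges pointwise to $t_\alpha$. Hence $\liminf\sigma G(\sigma)\ge\mathsf G(t_\alpha)$. By (2), Theorem 3.2 and Lemma A.2,
$$\liminf_{\lambda\to0}\mathcal L_\lambda(t_\alpha)\ge\frac{n^2}{32(\alpha-2)}\ge\frac{d^2}{32\alpha}.$$
Since $R_\lambda\to d$ as $\lambda\to0$, the first claim follows.

The second claim follows from Theorem 4.2(ii), since $R_\lambda\sim L\log\frac1{1-\lambda}$ as $\lambda\to1$. The supremum is at least the geometric mean of $d/(32\alpha)$ and $\alpha/4$. ∎

*Proof of Corollary 4.6.* Write $\lambda=\cos^2\theta$, so that the time average becomes an average over $\theta\in(0,\pi/2)$. Let $v=1-\lambda+\lambda/L$, and note that $v\ge1/L$. Define $\psi$ by $\tan\psi=\sigma=\sqrt L\tan\theta$. Then $d\theta=\sqrt L\,v\,d\psi$ and $R_\lambda=(d-2\log\sin\psi)/v$. By Theorem 4.4(i),
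$$\frac1T\int_0^TL_{\lambda_t}^2\,dt\lesssim\int_0^{\pi/2}(d-2\log\sin\psi)^2\,\frac{\sqrt L}v\,d\psi\lesssim d^2L^{3/2}.\qquad∎$$
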